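# Expected stochastic Bayes factors: when they are consistent, and what they converge to

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic Bayes factor (SBF) is the distribution of a Bayes factor over replicated data. Egidi and Ntzoufras (2026) state that, in regular problems, its posterior-predictive mean is consistent whichever of two models is true. We show that this statement is false and replace it with a sharp one. The expected Bayes factor against a regular true model converges to a ratio of prior densities, whose numerator is the rival's prior projected onto the true model. It is therefore consistent exactly when this projected prior is singular, which never happens when the true model is smoothly nested in its rival. The rival may be nonparametric. With no regularity assumptions, the SBF itself and its moments of order below one are consistent exactly when the two priors are mutually singular.

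We also find the limit of the Monte Carlo average used in practice. For nested models, it is consistent if and only if the number of replications is subexponential in the sample size.

## 1 Introduction

Given data $\boldsymbol y=(y_1,\dots,y_n)$ and models $\mathcal M_\ell,\mathcal M_k$ with marginal likelihoods $m_\ell,m_k$, the Bayes factor $BF_{\ell k}=m_\ell/m_k$ converts prior model odds into posterior odds (Kass and Raftery, 1995). Its variability can be assessed by recomputing it on prior-predictive replications (García-Donato and Chen, 2005) or posterior-predictive ones (Schad et al., 2022). Egidi and Ntzoufras (2026), henceforth EN, call the resulting distribution the *stochastic Bayes factor* and its mean the *expected SBF* (ESBF). They call $ESBF_{\ell k}$ consistent if, with replications from the true model, it tends to infinity under $\mathcal M_\ell$ and to zero under $\mathcal M_k$.

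Three strands of earlier work bear on this property.

1. *Prior-predictive means.* The Turing–Good identity gives $\mathrm E_{m_k}BF_{\ell k}=1$ when $m_k>0$ (Good, 1985). So the prior-predictive ESBF cannot vanish.

2. *Heavy tails.* Simulated averages of Bayes factors are unstable (Sekulovski et al., 2024). Okada (2026) shows that the half-order moment is minimax-stable for prior-predictive checks. Chatterjee and Diaconis (2018) show that averaging a density ratio typically requires a sample size exponential in the Kullback–Leibler (KL) divergence.

3. *Posterior-predictive means.* Theorem 1 of EN, the closest result to ours, assumes weak posterior consistency and a Laplace approximation. Its part (I) gives one-sided consistency for prior-predictive replication. Its part (II) asserts two-sided consistency for posterior-predictive replication.

Part (II) already fails for Gaussian means (Example 1). Our main result, Theorem 1, gives the actual limit and necessary and sufficient conditions for consistency. Theorem 2 shows that the divergence statements of EN hold at almost every parameter without either of their assumptions, and it identifies summaries that are consistent in both directions. Theorem 3 treats the Monte Carlo estimator.

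Two objects in our analysis come from the literature on prior construction. They are the expected-posterior prior of Pérez and Berger (2002) and the KL projection of a prior (McCulloch and Rossi, 1992; Consonni and Veronese, 2008). To our knowledge, their role in the asymptotics of the ESBF is new.

Section 2 gives the counterexample and an exact representation. Section 3 contains the consistency results, Section 4 the Monte Carlo analysis, and Section 5 three applications. Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Definition and representation of expected stochastic Bayes factors

Observations are iid in a Polish space. The models $\mathcal M_k=\{P_\theta:\theta\in\Theta\}$ and $\mathcal M_\ell=\{Q_\psi:\psi\in\Psi\}$ have jointly measurable densities with respect to a $\sigma$-finite measure, and proper priors $\Pi_k,\Pi_\ell$ not depending on $n$. We write $p_\theta(\boldsymbol y)$ for the likelihood of $\mathcal M_k$, and put $B_n=m_\ell/m_k$, with $B_n=0$ where $m_k=0$.

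Since the labels can be exchanged, we always take the true distribution to be $P_{\theta_0}\in\mathcal M_k$. Let $\Pr^*$ and $\mathrm E^*$ refer to a replication $\boldsymbol y^*$ of size $n$ from the posterior-predictive distribution of $\mathcal M_k$. With $B^*=B_n(\boldsymbol y^*)$,
$$
ESBF_{\ell k}=\mathrm E^*B^*,\qquad ESBF_{k\ell}=\mathrm E^*(1/B^*).
$$
Two-sided consistency means that the first tends to zero and the second to infinity.

**Example 1.** Let $P_\theta=\mathcal N_2((\theta,0),I)$ and $Q_\psi=\mathcal N_2((\psi_1,\psi_2),I)$, with independent standard normal priors on all parameters. Posterior consistency and the Laplace approximation both hold. If $z$ is $\sqrt n$ times the average second coordinate, then
$$
B_n=(1+n)^{-1/2}\exp\Big\{\frac{nz^2}{2(1+n)}\Big\}.
$$
We have $z\sim\mathcal N(0,1)$ under every $P_\theta$, and hence under $\Pr^*$. Thus $B^*\to0$ in probability, but $ESBF_{\ell k}=1$ for every $n$ and every data set. This contradicts Theorem 1(II) of EN.

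The general behaviour is governed by an experiment in which the rival generates the data.

**Definition 1 (Cross-replication).** Draw $\psi\sim\Pi_\ell$, then $\boldsymbol y^*\sim Q_\psi^n$, and then $\tilde\theta_n\sim\Pi_k(\cdot\mid\boldsymbol y^*)$. If $m_k(\boldsymbol y^*)=0$, draw $\tilde\theta_n$ from $\Pi_k$. Probabilities and expectations in this experiment are denoted by $\tilde{\mathrm P}$ and $\tilde{\mathrm E}$, with a subscript $\psi$ for conditioning on $\psi$.

The posterior-predictive density is $\int p_\theta(\boldsymbol y^*)p_\theta(\boldsymbol y)\Pi_k(d\theta)/m_k(\boldsymbol y)$. Multiply it by $m_\ell(\boldsymbol y^*)/m_k(\boldsymbol y^*)$ and apply Bayes' formula to $\boldsymbol y^*$. For every $f\ge0$, with $\boldsymbol y$ held fixed, this gives
$$
\mathrm E^*[B^*f(\boldsymbol y^*)]
=\frac{\tilde{\mathrm E}\big[f(\boldsymbol y^*)\,1\{m_k(\boldsymbol y^*)>0\}\,p_{\tilde\theta_n}(\boldsymbol y)\big]}{m_k(\boldsymbol y)}.\tag{1}
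$$
So, when $m_k>0$, $ESBF_{\ell k}$ is a Bayes factor between two priors on the *same* model $\mathcal M_k$. One is $\Pi_k$. The other is the law of $\tilde\theta_n$, an expected-posterior prior with a training sample as large as the data.

## 3 Model discrimination properties of expected stochastic Bayes factors

We use two modes of convergence in probability. The first is under $P_{\theta_0}^n$ for a fixed $\theta_0$. The second, called convergence *in joint probability*, has $\theta_0\sim\Pi_k$ and $\boldsymbol y\sim P_{\theta_0}^n$. We write $X_n\asymp_Pc_n$ when both $X_n/c_n$ and $c_n/X_n$ are bounded in probability.

### 3.1 Limit and consistency of the ESBF

Consider the following conditions.

**(i) Regular true model.** $\Theta\subset\mathbb R^d$ is open, $d\ge1$, $p_\theta>0$, and $\Pi_k$ has a continuous positive density $\pi$. At every $\theta_0$, the model is differentiable in quadratic mean with nonsingular Fisher information. For each $\theta_0$ and $\varepsilon>0$, there are tests of $\theta_0$ against $\{|\theta-\theta_0|\ge\varepsilon\}$ whose error probabilities tend to zero uniformly.

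**(ii) Root-$n$ behaviour under the rival.** There is a measurable map $\xi:\Psi\to\Theta$ such that, for $\Pi_\ell$-almost every $\psi$,
$$Z_n=\sqrt n\,\{\tilde\theta_n-\xi(\psi)\}$$
converges in distribution under $\tilde{\mathrm P}_\psi$.

**(iii) Tails.** There is $r>d$ such that every point of $\Theta$ is the centre of a closed ball $K\subset\Theta$ for which some $\Pi_\ell$-integrable $W\ge1$ satisfies
$$
\tilde{\mathrm P}_\psi\big(|Z_n|>t,\ \{\tilde\theta_n,\xi(\psi)\}\cap K\ne\emptyset\big)\le W(\psi)\,t^{-r}
\qquad(n\ge1,\ 0<t\le\sqrt n).
$$

Condition (ii) is what the misspecified Bernstein–von Mises theorem delivers in regular problems (Kleijn and van der Vaart, 2012). There, $\xi(\psi)$ is the KL projection of $Q_\psi$ onto $\mathcal M_k$. Section 3.2 verifies (ii) and (iii) for a large class of models. No dimension or smoothness is imposed on $\Psi$.

**Definition 2 (Projected prior).** The projected prior $V$ is the law of $\xi(\psi)$ under $\Pi_\ell$. For integrable $g\ge0$, let $v_g$ be the Lebesgue density of the absolutely continuous part of the measure $A\mapsto\int_{\{\xi\in A\}}g\,d\Pi_\ell$. Put $v=v_1$.

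**Theorem 1.** *Assume (i).*

**(I)** *Under (ii),*
$$
ESBF_{\ell k}\longrightarrow\frac{v(\theta_0)}{\pi(\theta_0)}\tag{2}
$$
*in joint probability. If (iii) also holds, then (2) holds in $P_{\theta_0}^n$-probability for Lebesgue-almost every $\theta_0$. In either sense, $ESBF_{\ell k}\to0$ if and only if $V$ is singular with respect to Lebesgue measure.*

**(II)** *Assume (ii) and (iii), and fix any $\theta_0$. Suppose that the function $W$ for the ball centred at $\theta_0$ is bounded on $\{|\xi-\theta_0|\le\delta\}$ for some $\delta>0$. Put $V_0(\varepsilon)=V\{|\theta-\theta_0|\le\varepsilon\}$. Then*
$$
ESBF_{\ell k}\to0\ \text{ in }P_{\theta_0}^n\text{-probability}
\quad\Longleftrightarrow\quad V_0(\varepsilon)=o(\varepsilon^d)\ \text{ as }\varepsilon\downarrow0 .
$$
*If $V_0(\varepsilon)\asymp\varepsilon^\alpha$ with $0\le\alpha<r$, then $ESBF_{\ell k}\asymp_Pn^{(d-\alpha)/2}$.*

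**(III)** *At every $\theta_0$ where $B_n(\boldsymbol y)\to0$ in probability, we have $\Pr^*(B^*>\varepsilon)\to0$ for all $\varepsilon>0$ and $ESBF_{k\ell}\to\infty$, both in probability.*

For two parametric models, the criterion becomes a rank condition.

**Corollary 1.** *Assume (i)–(iii). Let $\Psi\subset\mathbb R^{d_\ell}$ be open, let $\Pi_\ell$ have a continuous positive density, and let $\xi$ be $C^\infty$.*

*(a) $ESBF_{\ell k}\to0$ at almost every $\theta_0$ if and only if the Jacobian of $\xi$ has rank less than $d$ everywhere. In particular, this holds when $d_\ell<d$.*

*(b) Suppose that $\mathcal M_k$ is nested in $\mathcal M_\ell$, in the sense that a smooth map $\iota:\Theta\to\Psi$ satisfies $Q_{\iota(\theta)}=P_\theta$ and $\xi(\iota(\theta))=\theta$. Then $v>0$ almost everywhere. If the functions $W$ are locally bounded, then $ESBF_{\ell k}$ is bounded away from zero in probability at every $\theta_0$.*

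Both results are proved in Appendix A.2.

**Remark 1 (Interpretation).** By (1), the mean of the SBF is carried by replications that look like samples from the rival. Such a replication contributes whenever fitting $\mathcal M_k$ to it returns a parameter within order $n^{-1/2}$ of $\theta_0$, however poor that fit is. Posterior consistency at $\theta_0$ does not control this contribution. Indeed, averaging (1) over $\boldsymbol y\sim m_k$ with $f=1$ gives one. Conditioning on the data only redistributes the Turing–Good value across parameters.

### 3.2 Checking the conditions

Let $l_\theta$ be the log-density of one observation under $P_\theta$, and let $\mathrm E_\psi$ denote expectation under $Q_\psi$.

**Proposition 1.** *Let $\Theta$ be open and convex, $\pi$ continuous and positive, and $\theta\mapsto l_\theta(x)$ concave and $C^2$ for every $x$. Fix $r>d$ with $r\ge2$. For each closed ball $K\subset\Theta$, put $F_K=\sup_{\theta\in K}(|\nabla l_\theta|+\|\nabla^2l_\theta\|)$, and suppose that*
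$$
\int\mathrm E_\psi F_K^r\,\Pi_\ell(d\psi)<\infty,\qquad
-\mathrm E_\psi\nabla^2l_\theta\succeq c_KI\quad(\theta\in K,\ \psi\in\Psi)
$$
*for some $c_K>0$. Suppose also that $\mathrm E_\psi\nabla l_\theta=0$ has a solution $\xi(\psi)\in\Theta$. Then (ii) and (iii) hold, with $W=C(1+\mathrm E_\psi F_{K'}^r)$ for a ball $K'\supset K$.*

The proof is in Appendix A.3. Suppose, for instance, that $\mathcal M_k$ is a regular minimal exponential family. Only two things are then required of the rival. The sufficient statistic must have its $Q_\psi$-mean in the mean parameter space, and it must have a finite $r$th moment under the rival's prior-predictive distribution. Canonical generalized linear models with bounded random covariates are handled similarly (Section 5.3). Condition (i) is classical for these families.

### 3.3 Consistency without regularity

Let $\bar\Pi_k$ and $\bar\Pi_\ell$ be the laws of $P_\theta$ and $Q_\psi$ under the priors. Let $\rho(\theta)$ be the density of the absolutely continuous part of $\bar\Pi_\ell$ with respect to $\bar\Pi_k$, evaluated at $P_\theta$. In the usual nested and non-nested comparisons, $\bar\Pi_k\perp\bar\Pi_\ell$, so $\rho=0$.

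**Theorem 2.** *For any two models as in Section 2, the following hold.*

**(I)** *For $\Pi_k$-almost every $\theta_0$, almost surely, the law of $B^*$ under $\Pr^*$ converges weakly to the point mass at $\rho(\theta_0)$, and*
$$
\mathrm E^*(B^*)^s\to\rho(\theta_0)^s\qquad\text{for all }0<s<1 .
$$
*These limits vanish almost everywhere if and only if $\bar\Pi_k\perp\bar\Pi_\ell$. In that case $\mathrm E^*(B^*)^{-s}\to\infty$ for all $s>0$ in the same sense, and the prior-predictive $ESBF_{k\ell}$ also diverges.*

**(II)** *Suppose that, for $\Pi_\ell$-almost every $\psi$, $P_{\tilde\theta_n}$ converges weakly in $\tilde{\mathrm P}_\psi$-probability to a distribution $\Xi(\psi)$. If the law of $\Xi(\psi)$ is singular with respect to $\bar\Pi_k$, then $ESBF_{\ell k}\to0$ in joint probability.*

The proof is in Appendix A.4. Part (I) transfers the classical martingale argument for observed data, which goes back to Doob (1949), to replicated data.

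**Remark 2 (The mean is the critical moment).** For mutually singular priors, every moment of order $s\in(0,1)$ is consistent in both directions. Under (i)–(iii), the first moment tends to $v/\pi$. At almost every point where $v>0$, Hölder's inequality then forces all moments of order $s>1$ to diverge. The range $s<1$ therefore cannot be enlarged.

**Remark 3 (Which posterior consistency helps).** Part (II) applies with $\Xi(\psi)=Q_\psi$ when the priors are mutually singular and the posterior of $\mathcal M_k$ is weakly consistent at the *rival's* distributions. This allows a nonparametric true model to be compared with one of its parametric submodels.

## 4 The Monte Carlo procedure for model discrimination

In practice one draws $T_n$ replications, independently given $\boldsymbol y$, computes their Bayes factors $B^*_1,\dots,B^*_{T_n}$, and reports
$$
\widehat{ESBF}_{\ell k}=\frac1{T_n}\sum_{t=1}^{T_n}B_t^* .
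$$
We need one further condition.

**(iv) Exponential rate.** For $\Pi_\ell$-almost every $\psi$, $n^{-1}\log B_n\to D(\psi)\in[0,\infty]$ in $Q_\psi^n$-probability.

Typically, $D(\psi)$ is the KL divergence from $Q_\psi$ to $\mathcal M_k$; see Chib and Kuffner (2016).

**Theorem 3.** *Assume (i)–(iv). Let $n^{-1}\log T_n\to a\in[0,\infty]$, with $\Pi_\ell(D=a)=0$. For almost every $\theta_0$, in probability over the data and the simulation,*
$$
\widehat{ESBF}_{\ell k}\longrightarrow\frac{v_{1\{D<a\}}(\theta_0)}{\pi(\theta_0)} .
$$
*In the nested setting of Corollary 1(b), suppose that $D$ is continuous, zero on $\iota(\Theta)$, and positive almost everywhere. Then, for an arbitrary sequence $T_n$, the estimator tends to zero at almost every $\theta_0$ if and only if $\log T_n=o(n)$.*

The proof, in Appendix A.5, combines our limit theory with a truncation of the kind used by Chatterjee and Diaconis (2018).

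In Example 1, $D(\psi)=\psi_2^2/2$. The limit is $2\Phi(\sqrt{2a})-1$, where $\Phi$ is the standard normal distribution function, and it rises from zero to one as $a$ increases. With a fixed simulation budget, the average tends to zero even though its expectation is always one. Such simulations cannot reveal the inconsistency of the ESBF.

## 5 Applications

### 5.1 Nested linear regressions

EN compare Gaussian regressions $\mathcal M_1\subset\mathcal M_2$ using the $g$-prior Bayes factor of Liang et al. (2008). Let $p_j$ count the covariates other than the intercept, and let $n>p_2+1$. Then
$$
BF_{21}=(1+g)^{(n-p_2-1)/2}\Big[1+g\,\frac{1-R_2^2}{1-R_1^2}\Big]^{-(n-p_1-1)/2}.
$$
The design is fixed and the common parameters have an improper prior, so we calculate directly.

Put $b_1=(p_2-p_1)/2$, $b_2=(n-p_2-1)/2$ and $w=g/(1+g)$. Under every distribution in $\mathcal M_1$, the variable $U=1-(1-R_2^2)/(1-R_1^2)$ is $\mathrm{Beta}(b_1,b_2)$. Moreover, $BF_{21}=(1-w)^{b_1}(1-wU)^{-b_1-b_2}$. Writing $(b)_j$ for the rising factorial,
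$$
\mathrm E(1-wU)^{-b_1-b_2}=\sum_{j\ge0}\frac{(b_1+b_2)_j}{j!}\,w^j\,\frac{(b_1)_j}{(b_1+b_2)_j}=(1-w)^{-b_1}.
$$
Replication from $\mathcal M_1$ therefore gives $ESBF_{21}=1$ for every $n$, $g$ and data set. This is an instance of the known unit-mean property of invariant Bayes factors (Grünwald et al., 2024).

### 5.2 Non-nested count models

Let $\mathcal M_k$ be Poisson with mean $e^\theta$, and let $\mathcal M_\ell$ consist of the geometric distribution on $\{0,1,\dots\}$ with mean one. Proposition 1 applies with $\xi=0$ and constant $W$.

By Theorem 1(II), $ESBF_{\ell k}\to0$ at every $\theta_0\ne0$. At $\theta_0=0$ the observed Bayes factor still tends to zero exponentially fast, but $\alpha=0$ and
$$ESBF_{\ell k}\asymp_P\sqrt n .$$
The ESBF can thus give unbounded support to the false model.

### 5.3 Overdispersed Poisson regression

Let $\mathcal M_k$ be Poisson regression and $\mathcal M_\ell$ negative-binomial regression, both with mean $\exp(x^\top\beta)$ and $\beta\in\mathbb R^d$. The covariates are iid and bounded, with the same law in both models and a nonsingular second-moment matrix. Suppose that the response has a finite prior-predictive moment of order $d+1$ under $\mathcal M_\ell$.

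The Poisson score is $x\{y-\exp(x^\top\beta)\}$, and the Hessian does not involve the response. Proposition 1 therefore applies, and $\xi$ discards the dispersion parameter. If $\pi_\ell$ is the marginal prior density of $\beta$ under $\mathcal M_\ell$, then for Poisson data and almost every $\beta_0$,
$$
ESBF_{\ell k}\longrightarrow\pi_\ell(\beta_0)/\pi(\beta_0).
$$
The limit does not reflect the absence of overdispersion. It equals one when both models use the same prior for the coefficients.

## 6 Discussion

Posterior-predictive replication does not remove the influence of the priors on the ESBF. In regular problems the limit is itself a ratio of prior densities. The distribution of the SBF is better behaved: under mutually singular priors, its quantiles and fractional moments are consistent in both directions. In particular, Theorem 2 supports the use of tail probabilities in the dominance step of EN's algorithm, for replications from the true model.

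Some questions remain. Our general results concern iid data and proper priors. The constant in (2) is identified at almost every parameter, while at a prescribed parameter Theorem 1(II) gives the consistency criterion and the order of magnitude. For singular or nonparametric true models, Theorem 2(II) gives a sufficient condition for consistency of the mean, but we do not know its general limit. We have not examined EN's separate theorem on predictive $p$-values.

## Appendix

Throughout, $\mathbb B_R=\{h\in\mathbb R^d:|h|\le R\}$. The constant $C$ may change from line to line and does not depend on $n$ or $\psi$.

### A.1 Two auxiliary lemmas

Assume (i), fix $\theta_0$, and let $I_0$ be the Fisher information. Put $\mathcal L_n(h)=p_{\theta_0+h/\sqrt n}(\boldsymbol y)/p_{\theta_0}(\boldsymbol y)$. We use two results from van der Vaart (1998).

* *Theorem 7.2.* There are statistics $\Delta_n$, converging in law to $\mathcal N(0,I_0)$, such that $\mathcal L_n(h_n)-\mathcal G_n(h_n)\to0$ in probability for every bounded sequence $h_n$. Here $\mathcal G_n(h)=\exp(h^\top\Delta_n-h^\top I_0h/2)$.
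* *Lemma 10.3.* For every $M_n\to\infty$, there are $c>0$ and tests $\omega_n$ with $\mathrm E_{\theta_0}\omega_n\to0$ and $\mathrm E_{\theta_0+h/\sqrt n}(1-\omega_n)\le e^{-c\min(|h|^2,n)}$ for all large $n$ and all $|h|\ge M_n$.

In the first result, $\mathcal L_n(h_n)$ and all its weak limit points have mean one. The sequence is therefore uniformly integrable, and the local alternatives are contiguous to $P_{\theta_0}^n$.

For nonrandom measures $\Lambda_n$ on $\Theta$ of mass at most one, define
$$
\lambda_n(A)=n^{d/2}\Lambda_n(\theta_0+A/\sqrt n),\qquad
\mathcal R_n=\frac{\int p_\theta(\boldsymbol y)\,\Lambda_n(d\theta)}{m_k(\boldsymbol y)} .
$$

**Lemma 1.** *Let $r>d$ and $\delta\in(0,1]$, and suppose that $\lambda_n(\mathbb B_R)\le b_nR^r$ for $1\le R\le\delta\sqrt n$. Under $P_{\theta_0}^n$:*

*(a) $\mathcal R_n=O_P(b_n+n^{-r})$.*

*(b) If $b_n$ is bounded and $\lambda_n$ converges vaguely to $\gamma$ times Lebesgue measure, then $\mathcal R_n\to\gamma/\pi(\theta_0)$ in probability.*

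*(c) For each fixed $M$, $\lambda_n(\mathbb B_M)=O_P(\mathcal R_n)$.*

*Proof.* Put $N(\lambda)=\int\mathcal L_n\,d\lambda$. Then $\mathcal R_n=N(\lambda_n)/N(\lambda_n^0)$, where $\lambda_n^0(dh)=\pi(\theta_0+h/\sqrt n)\,dh$ is the rescaled prior.

By uniform integrability, for all fixed $M$ and $M'$,
$$\sup_{|h|\le M}\mathrm E\big[|\mathcal L_n(h)-\mathcal G_n(h)|;\,|\Delta_n|\le M'\big]\to0 .$$
Since $\Delta_n$ is tight, any nonrandom measures $\mu_n$ on $\mathbb B_M$ with bounded masses satisfy
$$
\int(\mathcal L_n-\mathcal G_n)\,d\mu_n=o_P(1).\tag{A1}
$$

Next, let $M_n\to\infty$ with $M_n\le\delta\sqrt n$. Summing over shells of unit width gives
$$
\mathrm E\Big[(1-\omega_n)\int_{|h|>M_n}\mathcal L_n\,d\lambda_n\Big]
\le b_n\sum_{j\ge\lfloor M_n\rfloor}(j+1)^re^{-cj^2}+n^{d/2}e^{-c\delta^2n}.
$$
As $\omega_n\to0$ in probability, it follows that
$$
\int_{|h|>M_n}\mathcal L_n\,d\lambda_n=o_P(b_n+n^{-r}).\tag{A2}
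$$

For (b), the functions $\mathcal G_n$ are uniformly bounded and equicontinuous on $\mathbb B_M$ when $|\Delta_n|\le M'$. Vague convergence and (A1) therefore give
$$\int_{\mathbb B_M}\mathcal L_n\,d\lambda_n-\gamma\int_{\mathbb B_M}\mathcal G_n\,dh=o_P(1).$$
This remains true with $M=M_n\to\infty$ slowly enough. Together with (A2) and the tightness of $\Delta_n$, it yields $N(\lambda_n)=\gamma\int\mathcal G_n\,dh+o_P(1)$. The same argument applies to the prior, so $N(\lambda_n^0)=\pi(\theta_0)\int\mathcal G_n\,dh+o_P(1)$. Since $\int\mathcal G_n\,dh\asymp_P1$, this proves (b) and shows that $N(\lambda_n^0)\asymp_P1$.

For (a), $\mathrm E\int_{\mathbb B_{M_n}}\mathcal L_n\,d\lambda_n\le b_nM_n^r$. By (A2), $N(\lambda_n)/(b_n+n^{-r})=O_P(M_n^r)$ however slowly $M_n$ diverges. The ratio is therefore $O_P(1)$.

For (c), apply (A1) to the normalized restriction of $\lambda_n$ to $\mathbb B_M$, whenever this restriction is nonzero. We obtain $N(\lambda_n)\ge\lambda_n(\mathbb B_M)\{\inf_{\mathbb B_M}\mathcal G_n+o_P(1)\}$, and the infimum is bounded away from zero in probability. ∎

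**Lemma 2.** *Let $f_n=f_n(\psi,\boldsymbol y^*,\tilde\theta_n)\in[0,1]$. Suppose that, for almost every $\psi$, the measures $G_{n,\psi}(dz)=\tilde{\mathrm E}_\psi[f_n;Z_n\in dz]$ converge weakly to a measure of mass $f(\psi)$. Suppose also either that (iii) holds, or that $f_n=0$ on $\{|Z_n|>M\}$ for a constant $M\ge1$. Then, for almost every $\theta_0$, the measures $\Lambda_n=\tilde{\mathrm E}[f_n;\tilde\theta_n\in\cdot\,]$ satisfy the hypotheses of Lemma 1(b) with $\gamma=v_f(\theta_0)$.*

*Proof.* In both cases, the bound in (iii) holds once the probability is weighted by $f_n$. In the second case, take any $r>d$ and $W=M^r$. The interiors of countably many of the balls $K$ cover $\Theta$. We may therefore fix $K$ and consider $\theta_0$ with $\theta_0+\mathbb B_\delta\subset K$ for some $\delta\in(0,1]$. Put $H=\sqrt n\{\xi(\psi)-\theta_0\}$, so that $\sqrt n(\tilde\theta_n-\theta_0)=H+Z_n$.

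*Step 1: a uniform bound.* For $1\le R\le\delta\sqrt n$,
$$
\tilde{\mathrm E}_\psi[f_n;|H+Z_n|\le R]\le CR^rW(\psi)\{(1+|H|)^{-r}+n^{-r/2}\}.\tag{A3}
$$
This is immediate if $|H|\le2R$. Otherwise, the event implies $\tilde\theta_n\in K$ and $|Z_n|>|H|/2$, and we apply the tail bound with $t=\min(|H|/2,\sqrt n)$.

*Step 2: differentiation.* Let $\mu$ be a finite measure whose absolutely continuous part has density $u$. For almost every $\theta_0$,
$$|\mu-u(\theta_0)\mathrm{Leb}|(\theta_0+\mathbb B_\varepsilon)=o(\varepsilon^d)\qquad(\varepsilon\downarrow0)$$
by the Lebesgue differentiation theorem (Rudin, 1987, Chapter 7). At such a point, the left side is also at most $C\varepsilon^d$ for all $\varepsilon>0$. Sum over dyadic shells, using $r>d$ and dominated convergence. For each integrable $g\ge0$ and almost every $\theta_0$, we obtain
$$
n^{d/2}\int g(\psi)F(H)\,\Pi_\ell(d\psi)\to v_g(\theta_0)\int F(h)\,dh\tag{A4}
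$$
for all measurable $F$ with $0\le F(h)\le C(1+|h|)^{-r}$.

The map $g\mapsto v_g$ is additive and positively homogeneous, and $\int v_g\le\int g\,d\Pi_\ell$. It therefore preserves bounded monotone limits almost everywhere. Consequently, (A4) still holds if $g$ on the left is replaced by a uniformly bounded sequence $0\le g_n\to g$. To see this, sandwich $g_n$ between $\inf_{m\ge j}g_m$ and $\sup_{m\ge j}g_m$, and let $j\to\infty$.

Taking $g=W$ in (A4) and integrating (A3) gives the growth bound of Lemma 1 with bounded $b_n$.

*Step 3: the vague limit.* Let $\varphi\ge0$ be Lipschitz with compact support, and put $\Gamma_{n,\psi}(h)=\int\varphi(h+z)\,G_{n,\psi}(dz)$. Then
$$
\int\varphi\,d\lambda_n=n^{d/2}\int\Gamma_{n,\psi}(H)\,\Pi_\ell(d\psi).
$$
The functions $\Gamma_{n,\psi}$ are uniformly bounded and uniformly Lipschitz. They converge pointwise to a function $\Gamma_\psi$ with $\int\Gamma_\psi=f(\psi)\int\varphi$.

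Let $S_L=[-L,L)^d$, with $L$ an integer. By (A3) and (A4), the contribution from $H\notin S_L$ has limit superior at most
$$C_\varphi\, v_W(\theta_0)\int_{S_L^c}(1+|h|)^{-r}\,dh .$$
Split $S_L$ into cubes of side $1/j$ with centres $h_i$, and on each cube replace $\Gamma_{n,\psi}(H)$ by $\Gamma_{n,\psi}(h_i)$. The error has limit superior at most $C_{\varphi,L}\,v(\theta_0)/j$. By Step 2, the resulting sum converges to $v_{g_{L,j}}(\theta_0)$, where $g_{L,j}(\psi)=j^{-d}\sum_i\Gamma_\psi(h_i)$.

This Riemann sum is within $C_{\varphi,L}/j$ of $g_L(\psi)=\int_{S_L}\Gamma_\psi$, and $g_L\uparrow f\int\varphi$. Letting $j\to\infty$ and then $L\to\infty$ gives $\int\varphi\,d\lambda_n\to v_f(\theta_0)\int\varphi$. A countable family of functions $\varphi$ determines vague convergence, so only countably many null sets have been discarded. ∎

Under (i)–(iii), suppose that $f_n(\boldsymbol y^*)\in[0,1]$ tends to $f(\psi)$ in $Q_\psi^n$-probability for almost every $\psi$. Slutsky's lemma shows that Lemma 2 applies. By (1) and Lemma 1(b), for almost every $\theta_0$,
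$$
\mathrm E^*[B^*f_n(\boldsymbol y^*)]\to v_f(\theta_0)/\pi(\theta_0)\quad\text{in }P_{\theta_0}^n\text{-probability}.\tag{A5}
$$

### A.2 Proofs of Theorem 1 and Corollary 1

*Part (I).* Under (iii), take $f_n=1$ in (A5).

Without (iii), put $\chi_M(z)=\min\{1,(M-|z|)_+\}$ and apply both lemmas with $f_n=\chi_M(Z_n)$. By (ii), the limiting masses $f^{(M)}(\psi)$ increase to one as $M\to\infty$. The corresponding ratios $\mathcal R_n^{(M)}$ converge to $v_{f^{(M)}}/\pi$ at almost every $\theta_0$, and hence in joint probability.

By (1), the difference $ESBF_{\ell k}-\mathcal R_n^{(M)}$ is nonnegative. Its expectation under $m_k$ is
$$\tilde{\mathrm E}[1-\chi_M(Z_n)]\to\int(1-f^{(M)})\,d\Pi_\ell .$$
As $M\to\infty$, this limit tends to zero and $v_{f^{(M)}}\uparrow v$ almost everywhere. Markov's inequality proves (2). Finally, $v=0$ almost everywhere exactly when $V$ is singular.

*Part (II).* Let $\Lambda_n$ be the law of $\tilde\theta_n$, so that $\mathcal R_n=ESBF_{\ell k}$. The bound (A3) holds at the given $\theta_0$. Integrate it, using the boundedness of $W$ where $\xi$ is near $\theta_0$ and its integrability elsewhere. Lemma 1 then applies with
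$$
b_n=Cn^{d/2}\sum_{j\ge0}2^{-jr}\,V_0(2^j/\sqrt n)+Cn^{(d-r)/2}.
$$
If $V_0(\varepsilon)=o(\varepsilon^d)$, dominated convergence gives $b_n\to0$. If $V_0(\varepsilon)\le C\varepsilon^\alpha$ with $\alpha<r$, then $b_n=O(n^{(d-\alpha)/2})$. Lemma 1(a) gives both upper bounds.

For the lower bounds, fix $w\ge1$ and put $M=(2w)^{1/r}$. For large $n$, (iii) gives $\tilde{\mathrm P}_\psi(|Z_n|\le M)\ge1/2$ whenever $W(\psi)\le w$ and $|H|\le1$. Hence
$$
n^{d/2}\,\Pi_\ell\big(|\xi-\theta_0|\le n^{-1/2},\,W\le w\big)\le2\lambda_n(\mathbb B_{M+1})=O_P(ESBF_{\ell k})\tag{A6}
$$
by Lemma 1(c). This inequality does not require $W$ to be bounded. Under the hypothesis of (II), its left side equals $n^{d/2}V_0(n^{-1/2})$ for large $w$ and $n$, which gives the lower bound on the rate. If $ESBF_{\ell k}\to0$, it also gives $n^{d/2}V_0(n^{-1/2})\to0$. By monotonicity, $V_0(\varepsilon)=o(\varepsilon^d)$.

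*Part (III).* We have
$$
\Pr{}^*(B^*>\varepsilon)\le\sup_{|h|\le M_n}P^n_{\theta_0+h/\sqrt n}(B_n>\varepsilon)+\Pi_k(\sqrt n|\theta-\theta_0|>M_n\mid\boldsymbol y).
$$
By contiguity, the first term vanishes if $M_n\to\infty$ slowly enough. The second vanishes in probability by (A2), applied to the prior. Since $ESBF_{k\ell}\ge\Pr^*(B^*\le\varepsilon)/\varepsilon$ for every $\varepsilon>0$, the divergence follows. ∎

*Proof of Corollary 1.* If the rank is always below $d$, then $\xi(\Psi)$ is Lebesgue-null by Sard's theorem, so $V$ is singular.

Suppose instead that the rank is $d$ at $\psi_0$. In suitable local coordinates, $\xi$ is a coordinate projection. So, for every neighbourhood $O$ of $\psi_0$, the image of $\Pi_\ell|_O$ under $\xi$ dominates a positive multiple of Lebesgue measure near $\xi(\psi_0)$. This proves (a).

In (b), the identity $\xi\circ\iota=\mathrm{id}$ gives rank $d$ at every $\iota(\theta_0)$, so $v>0$ almost everywhere. If $W\le w$ on a neighbourhood of $\iota(\theta_0)$, the left side of (A6) is bounded away from zero. ∎

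### A.3 Proof of Proposition 1

Take concentric closed balls $K=K_1\subset K_2\subset K_3\subset\Theta$ with radii $\delta,2\delta,3\delta$, where $\delta\le1$. Write $F=F_{K_3}$, $\bar F=\mathrm E_\psi F$ and $c=c_{K_3}$. Discard the null set of $\psi$ for which some envelope has an infinite $r$th moment.

Let $L_n$ be the log-likelihood of $\boldsymbol y^*\sim Q_\psi^n$, normalized to vanish at the centre of $K$, and let $\mu=\mathrm E_\psi L_1$. The function $\mu$ is $C^2$ and strictly concave, with unique stationary point $\xi=\xi(\psi)$. Put
$$S=\sup_{K_3}n^{-1/2}|\nabla L_n-n\nabla\mu| .$$
For $r>d$, Morrey's inequality gives $\sup_{K_3}|u|^r\le C\int_{K_3}(|u|^r+|\nabla u|^r)$. For $r\ge2$, the Marcinkiewicz–Zygmund inequality gives $\mathrm E|n^{-1/2}\sum_i(X_i-\mathrm EX_i)|^r\le C\,\mathrm E|X_1|^r$ for iid $X_i$. Together they yield $\mathrm E_\psi S^r\le C\,\mathrm E_\psi F^r$.

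With $\eta=c\delta/16$, the event $S+\bar F>\eta t$ therefore has probability at most $Ct^{-r}\mathrm E_\psi F^r$. It remains to bound the posterior probability of the event in (iii) by $Ct^{-r}$ when $S+\bar F\le\eta t$ and $t\le\sqrt n$.

*Case 1: $\xi\in K_2$.* For $|h|\le\delta\sqrt n$,
$$
-\tfrac12\bar F|h|^2-S|h|\le L_n(\xi+h/\sqrt n)-L_n(\xi)\le-\tfrac12c|h|^2+S|h| .
$$
Integrating over $|h|\le\delta$ gives $\int e^{L_n(\theta)-L_n(\xi)}\,\Pi_k(d\theta)\ge C^{-1}n^{-d/2}e^{-\eta t}$. For $\delta t\le|h|\le\delta\sqrt n$, the log-likelihood difference is at most $-c|h|^2/4$. By concavity, it is at most $-c\delta^2n/4$ for $|h|>\delta\sqrt n$. The posterior probability of $|h|>t$ is thus at most
$$
Ce^{\eta t}\Big\{\int_{|h|>\delta t}e^{-c|h|^2/4}\,dh+n^{d/2}e^{-c\delta^2n/4}\Big\}\le Ce^{\eta t-c\delta^2t^2/8}\le Ct^{-r}.
$$

*Case 2: $\xi\notin K_2$.* Only the posterior mass of $K$ needs to be bounded. The maximizer $\theta_1$ of $\mu$ on $K_2$ lies on the boundary of $K_2$. Strong concavity gives $\mu(\theta)\le\mu(\theta_1)-c\delta^2/2$ on $K$, and hence
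$$L_n(\theta)-L_n(\theta_1)\le-c\delta^2n/2+3\delta\eta n\qquad(\theta\in K).$$
For $|\theta-\theta_1|\le\delta/\sqrt n$, the same difference is at least $-\delta(\sqrt n\,\bar F+S)\ge-\delta\eta n$. The posterior mass of $K$ is therefore at most $Cn^{d/2}e^{-c\delta^2n/4}\le Ct^{-r}$. This proves (iii) with $K'=K_3$.

For (ii), apply (iii) to a ball containing $\xi$. This shows that $Z_n$ is tight. By Taylor's formula and the uniform law of large numbers,
$$L_n(\xi+h/\sqrt n)-L_n(\xi)=h^\top\zeta_n-\tfrac12h^\top Jh+o_P(1)$$
uniformly on compact sets. Here $J=-\nabla^2\mu(\xi)$, and $\zeta_n=n^{-1/2}\nabla L_n(\xi)$ converges in law to some $\mathcal N(0,\Sigma)$. By tightness and the continuity of $\pi$, the posterior of $h$ is within $o_P(1)$ of $\mathcal N(J^{-1}\zeta_n,J^{-1})$ in total variation. Hence $Z_n$ converges in law to $\mathcal N(0,J^{-1}\Sigma J^{-1}+J^{-1})$. ∎

### A.4 Proof of Theorem 2

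*Part (I).* Let $\mathbb M_k,\mathbb M_\ell$ be the prior-predictive laws of the infinite data sequence. Under $\mathbb M_k$, the sequence $B_n$ is a nonnegative supermartingale with mean at most one. It converges almost surely to the density of the absolutely continuous part of $\mathbb M_\ell$ with respect to $\mathbb M_k$.

The limit of the empirical measures recovers the sampling distribution almost surely. The Lebesgue decomposition of $\bar\Pi_\ell$ therefore lifts to that of $\mathbb M_\ell$, and $B_n\to\rho(\theta_0)$ almost surely under the joint law. The maximal inequality gives $\mathbb M_k(\sup_nB_n>t)\le1/t$, so $\sup_nB_n^s$ is integrable for $0<s<1$.

Let $f$ be continuous with $|f(x)|\le C(1+x^s)$, and put $g_n(\theta)=\mathrm E_\theta f(B_n)$. By dominated convergence, $g_n\to f\circ\rho$ almost everywhere, and $\sup_n|g_n|$ is $\Pi_k$-integrable.

Theorem 2 of Blackwell and Dubins (1962) states that if $X_n\to X$ almost surely, $\sup_n|X_n|$ is integrable and $\mathcal F_n\uparrow\mathcal F_\infty$, then $\mathrm E[X_n\mid\mathcal F_n]\to\mathrm E[X\mid\mathcal F_\infty]$ almost surely. Since $\rho(\theta_0)$ is almost surely a function of the infinite data sequence,
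$$
\mathrm E^*f(B^*)=\mathrm E[g_n(\theta_0)\mid y_1,\dots,y_n]\to f(\rho(\theta_0))\quad\text{almost surely}.
$$
Apply this to a countable convergence-determining class and to $f(x)=x^s$ for rational $s\in(0,1)$. Uniform integrability extends the conclusion to all $s\in(0,1)$.

Finally, $\rho=0$ almost everywhere exactly when $\bar\Pi_k\perp\bar\Pi_\ell$. Both divergence statements then follow from Fatou's lemma.

*Part (II).* Metrize weak convergence by $\mathsf d(P,Q)=\sum_{j\ge1}2^{-j}|\int u_j\,d(P-Q)|$, with continuous $|u_j|\le1$. The empirical measure $\hat P_n$ of a sample from any $P$ satisfies $\mathrm E\,\mathsf d(\hat P_n,P)\le n^{-1/2}$.

Extend the cross-replication experiment by drawing $\boldsymbol y'\sim P^n_{\tilde\theta_n}$. Its empirical measure tends to $\Xi(\psi)$ in probability. By (1), every event $A$ satisfies
$$\mathrm E_{m_k}[ESBF_{\ell k};A]\le\tilde{\mathrm P}(\boldsymbol y'\in A).$$
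Given $\varepsilon>0$, choose a closed set $\mathcal C$ with $\bar\Pi_k(\mathcal C)=0$ and $\Pi_\ell(\Xi\in\mathcal C)>1-\varepsilon$. Then choose $\eta>0$ with $\bar\Pi_k\{\mathsf d(\cdot,\mathcal C)\le2\eta\}<\varepsilon$.

For $A_n=\{\mathsf d(\hat P_n,\mathcal C)>\eta\}$, both $\mathbb M_k(A_n^c)$ and $\tilde{\mathrm P}(\boldsymbol y'\in A_n)$ have limit superior at most $\varepsilon$. Markov's inequality gives $\limsup_n\mathbb M_k(ESBF_{\ell k}>\sqrt\varepsilon)\le\varepsilon+\sqrt\varepsilon$. ∎

### A.5 Proof of Theorem 3

By (iv), for almost every $\psi$,
$$1\{B_n\le T_n\}\to1\{D(\psi)<a\},\qquad\min(B_n/T_n,\,T_n/B_n)\to0$$
in $Q_\psi^n$-probability. By (A5), for almost every $\theta_0$, in probability,
$$
\mathrm E^*[B^*;B^*\le T_n]\to\frac{v_{1\{D<a\}}(\theta_0)}{\pi(\theta_0)},\qquad
\epsilon_n:=\mathrm E^*\min\{(B^*)^2/T_n,\,T_n\}\to0 .
$$
Condition on $\boldsymbol y$. The probability that some $B_t^*$ exceeds $T_n$ is at most $T_n\Pr^*(B^*>T_n)\le\epsilon_n$. The average of the truncated variables $B_t^*1\{B_t^*\le T_n\}$ has mean $\mathrm E^*[B^*;B^*\le T_n]$ and variance at most $\epsilon_n$. Chebyshev's inequality proves the first assertion.

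In the nested case, $\log T_n=o(n)$ gives $a=0$, so the limit is zero. Otherwise, choose $a'>0$ with $\Pi_\ell(D=a')=0$ and $T_n\ge e^{a'n}$ along a subsequence. The estimator dominates the average of the variables $B_t^*1\{B_t^*\le e^{a'n}\}$. Along the subsequence, the same mean and variance calculation, with threshold $e^{a'n}$, shows that this average converges to $v_{1\{D<a'\}}(\theta_0)/\pi(\theta_0)$.

The set $\{D<a'\}$ is a neighbourhood of $\iota(\Theta)$. By the proof of Corollary 1, this limit is positive almost everywhere. ∎
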